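# Sum the Probabilities to $m$ and Toss a Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the $m$th last success in independent Bernoulli trials by a player who knows in advance only the number of trials and the sum of their success probabilities. Each probability is revealed when its trial is performed. For every $m$, we determine the largest fraction of the optimal winning probability that this player can guarantee over all success profiles. It is $(\sqrt{4m^2+1}-2m+1)/2$ for deterministic rules and $(3m+1)/(4m+1)$ for randomised rules. For the last success, these are the reciprocal of the golden ratio and $4/5$. Neither constant improves for nonincreasing profiles. Our optimal randomised rule adds one coin toss to Derbazi's sum-the-probabilities rule. Whenever the probabilities sum to at least $m$, it also wins with probability at least $m^me^{-m}/m!$, which is the best uniform bound even for a player who knows the whole profile.

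## 1 Introduction

In the last success problem, a player observes independent trials with success probabilities $p_1,\dots,p_n$, called the *success profile*, and tries to stop on the final success. The problem was studied by Hill and Krengel (1992), and its solution is the odds theorem of Bruss (2000). Bruss and Paindaveine (2000) solved the version in which the target is the $m$th last success. Their threshold compares two elementary symmetric polynomials in the odds of the remaining trials. Under conditions on the odds, Bruss (2003) for $m=1$ and Matsui and Ano (2017) for general $m$ showed that the optimal rule wins with probability at least
$$\pi_m:=\frac{m^m}{m!}e^{-m}.$$

Derbazi (2024) proposed a simpler *mean rule*: add the probabilities backwards until they reach $m$, and take the first success from that index $k'$ onwards. Building on Darroch (1964) and Samuels (1965), he showed that this loses at most $p_{k'}p_{k'+1}$ when $p_{k'}$ and $p_{k'+1}$ are the largest and second largest of the remaining probabilities.

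Besides saving computation, the mean rule needs less information. A player who is told the total $p_1+\dots+p_n$, and who learns $p_k$ at trial $k$, can follow it without knowing how the remaining mass is spread over the future trials. This raises the question answered here: *how well can one play knowing only the expected number of successes still to come?*

The mean rule itself guarantees nothing. Suppose that $m$ certain successes are followed by one trial of probability $1-\eta$. The mean rule then wins with probability $\eta$, whereas skipping the first trial wins with probability $1-\eta$. We prove that the same information supports the following guarantees, with no assumption on the shape of the profile.

1. Summing the probabilities to the positive root of $T(T+1)=m^2$ secures the fraction $T-m+1$ of the optimal winning probability. No deterministic rule with this information does better (Theorem 7).
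2. Summing to $m$ and tossing a suitable coin at $k'$ secures the fraction $(3m+1)/(4m+1)$. No randomised rule with this information does better (Theorem 10).
3. If $p_1+\dots+p_n\ge m$, the same randomised rule wins with probability at least $\pi_m$ (Theorem 12), and it loses at most $\max_{j\ge k'}p_j^2$ (Proposition 13).

Earlier work on unknown profiles uses other kinds of information. Bruss and Louchard (2009) and Paindaveine (2026) learn one unknown parameter from the outcomes. Nuti and Vondrák (2023) and Yoshinaga and Kawase (2024) give the player samples of the trials. For the last success, the best guaranteed winning probability with one sample per trial is $1/4$, and no finite number of samples yields $1/e$. By the third result, the remaining mean does yield $1/e$.

To our knowledge, the present model has not been studied for last success problems. Announcing the total of an input in advance is familiar from semi-online scheduling (Kellerer et al., 1997), and randomising at a threshold to meet a prescribed expectation is a standard device. Our main tool is Hoeffding's (1956) reduction to shifted binomial laws, which Kleiner (2026) recently used to determine when the mean forces an order between two point probabilities. Related results on ratios and modes appear in Pitman (1997) and Gnedin (2024). The additional difficulty here is that arbitrarily many trials may separate $k'$ from the optimal threshold.

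Section 2 sets up the problem and proves the upper bounds. Section 3 develops inequalities for the Poisson-binomial distribution and derives the two optimal rules. Section 4 treats the absolute winning probability and the case of small probabilities, and Section 5 gives numerical values.

## 2 The Stopping problem

Fix an integer $m\ge1$. Let $X_1,\dots,X_n$ be independent Bernoulli variables with profile $\mathbf p\in[0,1]^n$. Put
$$W_k:=X_k+\dots+X_n,\qquad \mu_k:=\mathbb E W_k,\qquad s(k):=\mathbb P(W_k=m),$$
with $W_{n+1}=0$. A stopping rule $\tau$ wins if $\tau\le n$, $X_\tau=1$ and $W_\tau=m$. We denote the probability of this event by $\operatorname{win}(\tau)$. The rule that takes the first success from index $k$ onwards wins with probability $s(k)$.

A *Bernoulli sum* is a finite, possibly empty, sum $S$ of independent Bernoulli variables. We write $f_S(i):=\mathbb P(S=i)$. Conditioning on $X_k$ gives
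$$s(k)-s(k+1)=p_k\big[f_{W_{k+1}}(m-1)-f_{W_{k+1}}(m)\big].\tag{1}$$

Our benchmark is the player who knows the profile.

**Theorem 1 (Bruss and Paindaveine, 2000).** *The largest winning probability among all stopping rules is $s^*:=\max_k s(k)$.*

The statement extends to probabilities $0$ and $1$ by continuity, and to randomised rules by averaging.

Call a rule *mean-based* if its decision at trial $k$ depends only on
$$n,\quad \mu_1,\quad p_1,\dots,p_k,\quad X_1,\dots,X_k$$
and on independent randomisation. Such a rule knows $\mu_k$ and $\mu_{k+1}$ at trial $k$. It is *deterministic* if it uses no randomisation. Its *ratio* is the infimum of $\operatorname{win}(\tau)/s^*$ over all $n$ and all profiles with $s^*>0$.

We use the constants
$$L:=\frac{m}{4m+1},\qquad \rho_m:=1-L,\qquad T_m:=\frac{\sqrt{4m^2+1}-1}{2},\qquad \gamma_m:=T_m-m+1,$$
and the increasing function
$$u(d):=\frac{md}{m-d},\qquad 0<d<1.$$
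Since $T_m(T_m+1)=m^2$, the number $y_0:=m-T_m\in(0,\tfrac12)$ satisfies
$$u(y_0)=1-y_0=\gamma_m.\tag{2}$$

Two profiles suffice to bound the ratio of every mean-based rule.

**Proposition 2.** *Every mean-based rule has ratio at most $\rho_m$, and every deterministic one has ratio at most $\gamma_m$. This remains true if only nonincreasing profiles are allowed.*

*Proof.* Fix $y\in(0,\frac12]$ and a large integer $N$. Consider
$$\mathbf p^A=\Big(1,\underbrace{1-\tfrac ym,\dots,1-\tfrac ym}_{m},\underbrace{0,\dots,0}_{N-1}\Big),\qquad 
\mathbf p^B=\Big(\underbrace{1,\dots,1}_{m},\underbrace{\tfrac{1-y}N,\dots,\tfrac{1-y}N}_{N}\Big).$$
These profiles are nonincreasing and have the same length, sum and first entry. A mean-based rule therefore stops at trial 1 with the same probability $\alpha$ under both.

Under $\mathbf p^A$, stopping at trial 1 wins with probability $f_{W_2}(m-1)=u(y)s(2)$. Continuing can win only if $W_2=m$. Hence
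$$\operatorname{win}(\tau)/s^*\le 1-\alpha\big(1-u(y)\big).$$

Under $\mathbf p^B$, let $Y\sim\operatorname{Bin}(N,(1-y)/N)$, so that $s(1)=f_Y(0)$. For $2\le k\le m+1$ we have $s(k)=f_Y(k-1)\le f_Y(1)$. For larger $k$, the variable $W_k$ is binomial with fewer trials, and $s(k)\le f_{W_k}(1)\le f_Y(1)$. These comparisons hold because $\mathbb EY<1$. By Theorem 1 applied to trials $2,\dots,n$, continuing wins with probability at most $f_Y(1)$. Since $f_Y(1)/f_Y(0)\to1-y$,
$$\operatorname{win}(\tau)/s^*\le 1-(1-\alpha)y+o(1)\qquad(N\to\infty),$$
uniformly in $\alpha$.

Take $y=m/(2m+1)$, so that $u(y)=\frac12$. For every $\alpha$,
$$\max\{\alpha/2,\,(1-\alpha)y\}\ge \frac{y}{1+2y}=L,$$
which proves the first bound. A deterministic rule has $\alpha\in\{0,1\}$, and the second bound follows from (2) on taking $y=y_0$. ∎

**Remark.** Proposition 2 does not depend on allowing probabilities $0$ and $1$. Replacing every entry $p$ by $\eta+(1-2\eta)p$ preserves monotonicity and keeps the two profiles indistinguishable at trial 1. For fixed $N$, it changes the estimates by $O(\eta)$.

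## 3 The Probabilistic method

We rely on three classical results.

**Theorem 3 (Darroch, 1964).** *The law of a Bernoulli sum $S$ is unimodal, and each mode differs from $\mathbb ES$ by less than 1. In particular, for every integer $i$,*
$$\mathbb ES\ge i\implies f_S(i)\ge f_S(i-1),\qquad \mathbb ES\le i\implies f_S(i)\ge f_S(i+1).$$

**Theorem 4 (Samuels, 1965).** *If all parameters of a Bernoulli sum $S$ are at most $\delta$ and $\mathbb ES+\delta<m$, then $f_S(m)\le f_S(m-1)$.*

**Theorem 5 (Hoeffding, 1956).**

(i) *Let $\phi$ be any real function on the integers. Among Bernoulli sums with a given number of terms and a given mean, $\mathbb E\phi(S)$ is minimised by one whose parameters in $(0,1)$ are all equal.*

(ii) *If a Bernoulli sum $S$ has $N$ terms and mean $m$, then $f_S(m)\ge\mathbb P(\operatorname{Bin}(N,m/N)=m)$. Adding terms with parameter $0$ and letting $N\to\infty$ gives $f_S(m)\ge\pi_m$.*

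When the mean is $m-d$ with $0<d<1$, the minimiser in (i) has the form
$$S=m-j+\operatorname{Bin}\Big(j+h,\frac{j-d}{j+h}\Big),\qquad j\in\{1,\dots,m\},\quad h\in\{0,1,\dots\}.\tag{3}$$
This leads to quantitative versions of Darroch's rule.

**Lemma 6.** *Let $S$ be a Bernoulli sum with mean $m-d$, where $0<d<1$. Put $u=u(d)$ and $v=(1-1/m)u^2/2$. Then*

(i) $f_S(m)\ge(1-d)f_S(m-1)$,

(ii) $f_S(m-1)\ge u f_S(m)$,

(iii) $f_S(m-1)+f_S(m-2)\ge(u+v)f_S(m)$.

*Proof.* Each inequality is linear in the law of $S$, so we may assume (3). Then
$$\frac{f_S(m-1)}{f_S(m)}=\frac{j}{j-d}\cdot\frac{h+d}{h+1},\qquad 
\frac{f_S(m-2)}{f_S(m)}=\frac{j(j-1)}{(j-d)^2}\cdot\frac{h+d}{h+1}\cdot\frac{h+d}{h+2}.$$
The first quotient is at most $1/(1-d)$, which gives (i).

Put $u_j=jd/(j-d)$, so that $u=u_m\le u_j\le d/(1-d)$. We have $(h+d)/(h+1)\ge d$ and $(h+d)/(h+2)\ge d/2$. The two quotients are therefore at least $u_j$ and $(1-1/j)u_j^2/2$, respectively. This gives (ii).

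Finally, $1/j=1/d-1/u_j$ implies
$$u_j+\Big(1-\frac1j\Big)\frac{u_j^2}2=\frac32u_j-\frac{1-d}{2d}u_j^2.$$
The right side increases with $u_j$ on $[0,d/(1-d)]$. It is thus smallest at $j=m$, which gives (iii). ∎

The first two inequalities settle the deterministic problem.

**Theorem 7 (Sum the Probabilities to $T_m$).** *The rule that stops at the first $k$ with $X_k=1$ and $\mu_{k+1}<T_m$ has ratio $\gamma_m$. This is the largest ratio of a deterministic mean-based rule.*

*Proof.* Let $K=\min\{k\ge1:\mu_{k+1}<T_m\}$, and let $k^*$ be the smallest maximiser of $s$. By Proposition 2, it is enough to prove $s(K)\ge\gamma_m s^*$ when $k^*\ne K$.

*Case 1: $k^*<K$.* Here $\mu_K\ge T_m>m-1$. Conditioning on $W_{k^*}-W_K$ and using Theorem 3,
$$s^*\le\max_{i\le m}f_{W_K}(i)=\max\{f_{W_K}(m-1),\,s(K)\}.$$
If $\mu_K\ge m$, the maximum is $s(K)$. Otherwise $0<m-\mu_K\le y_0$, and Lemma 6(i) gives $s(K)\ge\gamma_m f_{W_K}(m-1)$.

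*Case 2: $k^*>K$.* Put $U=W_{k^*}$ and $Z=W_{K+1}-U$, with means $m-d$ and $z$. The definition of $K$ gives $0\le z<d-y_0$. Since $s(k^*-1)<s(k^*)$, identity (1) gives $f_U(m)>f_U(m-1)$. Thus $d<1$ by Theorem 3. Conditioning on $X_K$ and using Lemma 6(ii),
$$s(K)\ge\mathbb P(Z=0)f_U(m-1)\ge(1-d+y_0)\frac{md}{m-d}\,s^*.$$
Now $(1-d+y_0)d-y_0=(1-d)(d-y_0)\ge0$ and $m-d\le m-y_0$. Hence $s(K)\ge u(y_0)s^*=\gamma_ms^*$. ∎

We turn to randomised rules. Suppose that $\mu_1\ge m$, and define
$$k':=\max\{k:\mu_k\ge m\},\qquad p:=p_{k'},\qquad y:=m-\mu_{k'+1}\in(0,p],\qquad V:=W_{k'+1}.$$
The player recognises $k'$ on reaching it, because $\mu_{k'}\ge m>\mu_{k'+1}$. For $a\in[0,p]$, consider the following rule.

1. Reject all trials before $k'$.
2. If trial $k'$ is a success, stop with probability $a/p$.
3. If still playing, stop at the first success after $k'$.

Let $I_a$ denote a Bernoulli variable with mean $a$, independent of everything else. The rule wins with probability
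$$a f_V(m-1)+(1-a)f_V(m)=\mathbb P(V+I_a=m).\tag{4}$$

Derbazi's rule corresponds to $a=p$. We write $\tau^\circ$ for the choice $a=y$, which makes the mean of $V+I_a$ exactly $m$. We write $\tau^*$ for the choice
$$a^*:=\max\Big\{y,\ \rho_m\,p-L\,\frac{1-y}{y}\Big\}.\tag{5}$$
Then $y\le a^*\le p$, and $p\le1$ implies
$$a^*\le\max\{y,\,1-L/y\}.\tag{6}$$
If $\mu_1<m$, both $\tau^\circ$ and $\tau^*$ take the first success.

The main task is to bound the loss when the optimal threshold lies after $k'$. The next lemma contains the required calculus.

**Lemma 8.** *For $0<d<m/(m+1)$, put*
$$u=u(d)\in(0,1),\qquad w=1-u,\qquad v=(1-1/m)u^2/2,\qquad c=2u-1-v,$$
*and let $c^+=\max\{c,0\}$. Then*
$$\Lambda:=w(a+z)+c^+\Big(az+\frac{z^2}2\Big)\le L$$
*in each of the following cases:*

(i) *$a,z\ge0$ and $a+z\le d$;*

(ii) *$a=1-L/y$ and $z=d-y$, where $0<y\le d$ and $y(1-y)>L$.*

*Proof.* Write $t=1/m$ and $r=1+tu$. Then
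$$L=\frac1{4+t},\qquad u=rd,\qquad \frac1d=\frac1u+t,\qquad u'(d)=r^2.$$

(i) We have $\Lambda\le wd+c^+d^2/2$. If $c\le0$, this bound equals $uw/r$. It is at most $L$ because $(4+t)uw\le1+tu$.

If $c>0$, then $u>\frac12$. Expanding gives
$$r^2\Big(wd+\frac{cd^2}2\Big)=\frac{1-w^4}4+tb,\qquad b:=\frac{u^2(2-u)^2}4.$$
Here $b\le u^2$. Also $u(2-u)^2\le\frac{32}{27}<\frac32$ and $\frac14<\frac u2$, so $4b+\frac14\le2u$. Therefore
$$(4+t)\Big(\frac14+tb\Big)=1+t\Big(4b+\frac14\Big)+t^2b\le r^2,$$
which proves (i).

(ii) Fix $y$ and put $g=1-y-L/y>0$. As a function of $d\in[y,m/(m+1))$,
$$\Lambda(d)=w(d+g)+c^+\Big[\frac{d^2-y^2}2+g(d-y)\Big].$$
Let $d_0=\max\{y,1/(2+t)\}$, and note that $u(1/(2+t))=\frac12$. We show that $\Lambda\le L$ on $[y,d_0]$ and that $\Lambda$ is nonincreasing afterwards.

*Step 1: $y\le d\le d_0$.* Either $d=y$, or $d\le1/(2+t)\le\sqrt L$ and $c\le0$. In both cases the term containing $c^+$ vanishes. In both cases also $g\le1-d-L/d$, since $x\mapsto1-x-L/x$ increases on $(0,\sqrt L]$. Thus $\Lambda(d)\le w(1-L/d)$. This is at most $L$, because
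$$\frac1w+\frac1d=\frac1{1-u}+\frac1u+t\ge4+t=\frac1L.$$

*Step 2: $d>d_0$.* Now $u>\frac12$. The derivative of $c$ with respect to $u$ is $\beta:=r+w>0$, so $c$ vanishes at most once. As $\Lambda$ is continuous, it suffices to prove $\Lambda'\le0$ where $c\ne0$. Where $c<0$,
$$\Lambda'=w-r^2(d+g)\le w-ru\le0.$$
Where $c>0$, differentiation gives
$$\Lambda'=\Big[w-ru+cd+\frac{\beta u^2}2\Big]+g\big[c-r^2+ru\beta\big]-r^2\beta\Big[\frac{y^2}2+gy\Big].$$
The first bracket equals $vw-c(1-d)$, which is at most $w(v-c)$ because $d\le u$. For the second bracket, note that $u\beta=(1-w)(r+w)\le r$ and $c=u\beta/2-w\le r^2\beta/2$. Consequently,
$$\Lambda'\le w(v-c)-r^2\beta H,\qquad H:=\frac{y^2}2+g\Big(y-\frac12\Big).\tag{7}$$

Suppose that $m=1$. Then $v=0$, so $w(v-c)\le0$. The condition $y(1-y)>\frac15$ gives $y>\frac14$, and $g\le1-2/\sqrt5<\frac18$. Hence $H\ge\frac1{32}-\frac18\cdot\frac14=0$, and (7) gives $\Lambda'\le0$.

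Suppose that $m\ge2$. Then $L\ge\frac29$, so $y>\frac13$ and
$$g\le1-y-\frac2{9y}\le y-\frac13.$$
It follows that
$$H\ge\frac1{18}+\frac13\Big(y-\frac13\Big)-\frac g6\ge\frac1{18}.$$
Since $r^2\beta\ge1+w$, it remains to check that $w(v-c)/(1+w)\le\frac1{18}$. We have the two bounds
$$v-c=2v-2u+1\le w^2,\qquad v-c\le v+c=1-2w.$$
For $w\le\frac5{12}$, the first suffices, since $w^3/(1+w)\le\frac{125}{2448}<\frac1{18}$. For $\frac5{12}<w<\frac12$, the second suffices, since $\frac w{1+w}(1-2w)\le\frac13\cdot\frac16$. ∎

In the next proposition, $U$ will count the successes from the optimal threshold onwards, and $Z$ those strictly between $k'$ and that threshold.

**Proposition 9.** *Let $U$ and $Z$ be independent Bernoulli sums with $f_U(m)>f_U(m-1)$ and $\mathbb E(U+Z)=m-y$, where $y>0$. Then $y<1$, and for $0\le a\le\max\{y,1-L/y\}$,*
$$\mathbb P(U+Z+I_a=m)\ge\rho_m f_U(m).$$

*Proof.* Write $\mathbb EU=m-d$ and $z=\mathbb EZ=d-y$. Theorem 3 gives $y\le d<1$. Lemma 6(ii) then gives $u(d)<1$, that is, $d<m/(m+1)$. We may therefore use the notation of Lemma 8.

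Put $Y=Z+I_a$. Since $a-y\le1-2\sqrt L\le1-4L=1/(4m+1)$, we have $\mathbb EY=d+a-y<1$. Thus $f_Y(1)\ge f_Y(2)$ by Theorem 3. Parts (ii) and (iii) of Lemma 6 now yield
$$\begin{aligned}
\mathbb P(U+Y=m)&\ge f_Y(0)f_U(m)+\big[f_Y(1)-f_Y(2)\big]f_U(m-1)\\
&\qquad+f_Y(2)\big[f_U(m-1)+f_U(m-2)\big]\\
&\ge\big[f_Y(0)+uf_Y(1)+vf_Y(2)\big]f_U(m).
\end{aligned}\tag{8}$$

Consider $Q(i)=1-wi-c^+\binom i2$, which is nonincreasing on the nonnegative integers. It satisfies $Q(0)=1$, $Q(1)=u$ and $Q(2)\le v$. We also have $Q(3)=3u-2-3c^+\le0$. This is clear for $u\le\frac23$. For $u>\frac23$, the bound $c\ge2u-1-u^2/2$ gives
$$Q(3)\le1-3u+\tfrac32u^2\le1-\tfrac32u<0.$$
The last bracket in (8) is therefore at least $\mathbb EQ(Y)$.

Now $\mathbb E\binom Y2$ is the sum of the pairwise products of the parameters of $Y$, so it is at most $az+z^2/2$. Hence $\mathbb EQ(Y)\ge1-\Lambda$. If $a\le y$, Lemma 8(i) gives $\Lambda\le L$. Otherwise $y<a\le1-L/y$, which forces $y(1-y)>L$. As $\Lambda$ increases with $a$, Lemma 8(ii) gives $\Lambda\le L$. ∎

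We can now prove the main result.

**Theorem 10 (Sum the Probabilities to $m$ and Toss a Coin).** *For every $m\ge1$, every $n$ and every success profile,*
$$\operatorname{win}(\tau^*)\ge\frac{3m+1}{4m+1}\,s^*.$$
*No mean-based rule guarantees a larger fraction, even on nonincreasing profiles.*

*Proof.* The second assertion is Proposition 2. For the first, we may assume $s^*>0$.

Suppose that $\mu_1\ge m$. By (1) and Theorem 3, $s(k)\le s(k+1)$ for $k<k'$. There is thus a smallest $k^*\ge k'$ with $s(k^*)=s^*$.

*Case 1: $k^*>k'$.* Put $U=W_{k^*}$ and $Z=V-U$. Since $s(k^*-1)<s(k^*)$, identity (1) gives $f_U(m)>f_U(m-1)$. The claim follows from (4), (6) and Proposition 9.

*Case 2: $k^*=k'$.* Since $s(k')\ge s(k'+1)$ and $p>0$, identity (1) gives $f_V(m-1)\ge f_V(m)$. Moreover, $f_V(m-1)>0$ because $s^*>0$. Write $f_V(m)=(1-\xi)f_V(m-1)$. Then $0\le\xi\le y$, by Lemma 6(i) if $y<1$ and trivially if $y=1$. As $s^*$ is the value of (4) at $a=p$,
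$$\operatorname{win}(\tau^*)-\rho_ms^*=f_V(m-1)\big[L(1-\xi)+(a^*-\rho_mp)\xi\big].\tag{9}$$
The bracket is affine in $\xi$. It is positive at $\xi=0$ and nonnegative at $\xi=y$ by (5), so it is nonnegative throughout.

Finally, suppose that $\mu_1<m$, so that $\operatorname{win}(\tau^*)=s(1)$. Let $k^*$ be the smallest maximiser of $s$. If $k^*=1$, the rule is optimal. Otherwise apply Proposition 9 with $U=W_{k^*}$, $Z=W_1-U$, $y=m-\mu_1$ and $a=0$. ∎

The simpler coin attains the limit of these constants as $m\to\infty$.

**Corollary 11.** *For every $m\ge1$, the rule $\tau^\circ$ has ratio exactly $3/4$.*

*Proof.* Since $\rho_m>\frac34$, only Case 2 needs attention. Replace $a^*$, $\rho_m$ and $L$ in (9) by $y$, $\frac34$ and $\frac14$. At $\xi=y$, the bracket is then at least $(y-\frac12)^2\ge0$. For sharpness, take $\mathbf p^B$ with $y=\frac12$ and let $N\to\infty$. ∎

## 4 The Poisson bound and asymptotics

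When $\mu_1\ge m$, formula (4) and Theorem 5(ii) give $\operatorname{win}(\tau^\circ)\ge\pi_m$ at once. We show that the adjustment (5), which makes the ratio optimal, preserves this guarantee.

Let $\psi_i(\lambda)=e^{-\lambda}\lambda^i/i!$. This function increases on $[0,i]$ and decreases afterwards, and $\psi_i(i+1)=\pi_{i+1}$. The sequence $(\pi_i)$ decreases, since $\pi_{i+1}/\pi_i=(1+1/i)^i/e$.

**Theorem 12.** *If $p_1+\dots+p_n\ge m$, then $\operatorname{win}(\tau^*)\ge\pi_m$. No larger bound holds for all such profiles, even for rules that know the profile.*

*Proof.* Put $a=a^*$. The case $a=y$ was just noted, so assume $y<a\le1-L/y$. Then $y(1-y)>L$. In particular $\frac14<y<1$, and $y>\frac13$ when $m\ge2$.

Keeping $a$ and $y$ fixed, we prove that
$$F(S):=af_S(m-1)+(1-a)f_S(m)\ge\pi_m$$
for every Bernoulli sum $S$ of mean $m-y$. By Theorem 5(i), we may assume (3) with $d=y$.

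If $f_S(m-1)\ge f_S(m)$, then $F(S)\ge\mathbb P(S+I_y=m)\ge\pi_m$. Assume therefore that $f_S(m)>f_S(m-1)$. Then $F(S)\ge f_S(m-1)$, and Proposition 9 with $Z=0$ gives $F(S)\ge\rho_mf_S(m)$.

*Case 1: $h=0$.* Our assumption says that $jy/(j-y)<1$, or $y<j/(j+1)$. Hence
$$f_S(m)=\Big(1-\frac yj\Big)^j>\Big(\frac j{j+1}\Big)^j.$$
For $m=1$, this gives $F(S)>\frac45\cdot\frac12>\pi_1$. For $m\ge2$, it gives $F(S)>3/(4e)>2/e^2=\pi_2\ge\pi_m$.

*Case 2: $h\ge1$ and $j=1$.* Here
$$f_S(m-1)=\Big(1-\frac{1-y}{h+1}\Big)^{h+1}\ge\Big(\frac{1+y}2\Big)^2>\frac{25}{64}>\pi_1\ge\pi_m.$$

*Case 3: $h\ge1$ and $j\ge2$.* Now $m\ge2$, so $y>\frac13$. Put $\ell=h+1\ge2$. The binomial probability factorises as
$$f_S(m-1)=\frac{\psi_{j-1}(j-y)\,\psi_\ell(\ell-1+y)}{\pi_{j+h}}.$$
The first factor in the numerator is at least $\psi_{j-1}(j)=\pi_j$. The second is at least $\psi_\ell(\ell-\frac23)$.

We have $(\ell+1)(\ell-\frac23)\ge\ell^2$, and $\log(x_2/x_1)\le(x_2-x_1)/\sqrt{x_1x_2}$ for $0<x_1<x_2$. Together these give
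$$\ell\log\frac{\ell+1}{\ell-2/3}\le\frac53.$$
Equivalently, $\psi_\ell(\ell-\frac23)\ge\psi_\ell(\ell+1)=\pi_{\ell+1}$. Since $j+h\ge\ell+1$, we conclude that $f_S(m-1)\ge\pi_j\ge\pi_m$.

For sharpness, take $p_k=m/n$ for all $k$, with $n>m$. By (1), $s$ is nonincreasing. Thus $s^*=\mathbb P(\operatorname{Bin}(n,m/n)=m)$, which tends to $\pi_m$. ∎

**Remark.** No deterministic mean-based rule has this guarantee. Fix $y\in(0,\pi_m)$, and compare $\mathbf p^A$ with the profile of the same length that has $p_1=1$ and all other entries equal to $(m-y)/(n-1)$. Stopping at trial 1 wins with probability at most $y$ under the former. Continuing wins with probability at most $\psi_m(m-y)+o(1)$ under the latter. Both are below $\pi_m$ for large $n$.

The rule $\tau^*$ also keeps the quadratic accuracy of the mean rule, without a monotonicity condition.

**Proposition 13.** *Suppose that $\mu_1\ge m$, and let $\delta=\max_{j\ge k'}p_j$. Then $s^*-\operatorname{win}(\tau^*)\le\delta^2$.*

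*Proof.* For $\delta\ge\frac12$, this follows from Theorem 10. Let $\delta<\frac12$. Then
$$y+L\frac{1-y}y\ge2\sqrt L-L>\frac12>p,$$
so $a^*=y$. We use the notation of the proof of Theorem 10. If $k^*=k'$, the loss is $(p-y)\xi f_V(m-1)\le(p-y)y\le\delta^2$.

Suppose that $k^*>k'$, and put $d=m-\mu_{k^*}$. Since $f_U(m)>f_U(m-1)$, Theorem 4 gives $d\le\delta$. For $k'<k\le k^*$, remove from $W_k$ a trial with the largest parameter $q$, and call the remaining sum $S$. Then $\mathbb ES+q=\mu_k<m$, so $f_S(m)\le f_S(m-1)$ by Theorem 4. Conditioning on the removed trial gives
$$f_{W_k}(m)-f_{W_k}(m-1)\le q\le\delta.$$
By (1), $s^*-s(k'+1)\le\delta(d-y)$. By (4), $s(k'+1)-\operatorname{win}(\tau^*)\le\delta y$. The total loss is at most $\delta d\le\delta^2$. ∎

For the Karamata–Stirling profile $p_k=\theta/(\theta+k-1)$, with $\theta>0$ and $m$ fixed, we have $k'/n\to e^{-m/\theta}$. The loss of $\tau^*$ is then $O(n^{-2})$, the order obtained by Derbazi (2024) for the mean rule.

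## 5 Numerical results

Table 1 lists the constants of Theorems 7, 10 and 12. For comparison, the ratio of the unmodified mean rule is $0$ for every $m$.

| $m$ | Target $T_m$ | Deterministic ratio $\gamma_m$ | Randomised ratio $\rho_m$ | Bound $\pi_m$ |
|---|---|---|---|---|
| 1 | 0.6180 | 0.6180 | 0.8000 | 0.3679 |
| 2 | 1.5616 | 0.5616 | 0.7778 | 0.2707 |
| 3 | 2.5414 | 0.5414 | 0.7692 | 0.2240 |
| 5 | 4.5249 | 0.5249 | 0.7619 | 0.1755 |
| 10 | 9.5125 | 0.5125 | 0.7561 | 0.1251 |
| $m\to\infty$ | $m-\frac12+o(1)$ | $1/2$ | $3/4$ | $\sim(2\pi m)^{-1/2}$ |

*Table 1. Optimal guarantees of mean-based rules. The last column assumes $\mu_1\ge m$.*

Table 2 compares the rules for $m=1$. The rows for $\mathbf p^B$ are limits as $N\to\infty$. The second and third rows form the indistinguishable pair of Proposition 2, and $\tau^*$ obtains exactly $4/5$ of the optimum on each.

| Profile | Optimum $s^*$ | Mean rule | Sum to $T_1$ | $\tau^\circ$ | $\tau^*$ |
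|---|---|---|---|---|---|
| $(1,\,0.99)$ | 0.9900 | 0.0100 | 0.9900 | 0.9802 | 0.9802 |
| $\mathbf p^A$, $y=1/3$ | 0.6667 | 0.3333 | 0.6667 | 0.5556 | 0.5333 |
| $\mathbf p^B$, $y=1/3$ | 0.5134 | 0.5134 | 0.3423 | 0.3993 | 0.4107 |
| $\mathbf p^B$, $y=1/2$ | 0.6065 | 0.6065 | 0.6065 | 0.4549 | 0.4852 |

*Table 2. Probabilities of stopping on the last success.*
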